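\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[bookmarks=false]{hyperref}
\usepackage{parskip}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newcommand{\m}{\mathbf{m}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Was}{\mathbb{W}_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{mainresult}{Main Result}

\title[Noising-Denoising under a Spectral Gap]{Sharp Noising-Denoising Approximation of Schr\"odinger Bridges under a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mulcahy showed that the Schr\"odinger bridge at temperature $T$ is within $O(e^{-\lambda_1T})$, in symmetric relative entropy, of a process that noises for time $T/2$ and then denoises. That result requires an Ornstein-Uhlenbeck reference or a compact manifold, and marginals with bounded, compactly supported densities. We prove it for every Langevin reference on a complete manifold with a spectral gap $\lambda_1>0$, and we show that the gap is necessary. The marginals may be arbitrary compactly supported measures. Under a log-Sobolev inequality and a lower curvature bound they need only be sub-Gaussian. We compute the exact leading constant for distinct marginals. We also improve the rate, to $e^{-2\lambda_1T}$ by denoising earlier and to $e^{-3\lambda_1T}$ by modifying the two steps.
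\end{abstract}
\maketitle

\section{Introduction}
A denoising diffusion model \cite{SDWMG15,HJA20,SSKKEP21} has two parts. In the \textbf{noising} step, data are carried towards equilibrium by an ergodic diffusion, most often
\begin{equation}\label{eq:OU}\tag{OU}
dX_t=-\tfrac12X_t\,dt+dB_t.
\end{equation}
In the \textbf{denoising} step, this diffusion is reversed in time. Mulcahy \cite{Mul26} recently showed that, over a long time horizon, the Schr\"odinger bridge approximately performs one step after the other. This note identifies the reference diffusions for which the approximation is exponentially accurate, and computes its error.

Let the \textbf{reference process} be a Langevin diffusion on a manifold $M$, with stationary probability measure $\m$, transition densities $r_t$ with respect to $\m$, and spectral gap $\lambda_1$. Write $R^T$ for its stationary law on paths over $[0,T]$. The \textbf{Schr\"odinger bridge} $P^T$ from $\mu$ to $\nu$ at temperature $T$ minimizes the relative entropy $H(\cdot|R^T)$ among path measures with initial law $\mu$ and final law $\nu$. Section \ref{sec:sb} recalls how this extends to singular marginals. We measure errors by
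\[
J(P,Q):=H(P|Q)+H(Q|P).
\]

\textbf{The construction.} We use the construction of \cite{Mul26}, leaving the switching time and the transport map free. Noising $\mu$ and $\nu$ for time $t$ gives $\mu_t=\rho_t\m$ and $\nu_t=\sigma_t\m$, and denoising from a point $w$ gives the law $k_t(w,y)\nu(dy)$, where
\[
\rho_t(z):=\int r_t(x,z)\mu(dx),\qquad \sigma_t(z):=\int r_t(z,y)\nu(dy),\qquad k_t(w,y):=\frac{r_t(w,y)}{\sigma_t(w)}.
\]
Split $T=s+t$, and let $\Phi$ be a measurable map with $\Phi_\#\mu_s=\nu_t$. Give the positions $(x_0,x_s,x_T)$ the joint law
\begin{equation}\label{eq:Q}
\mu(dx)\;r_s(x,z)\m(dz)\;k_t(\Phi(z),y)\nu(dy),
\end{equation}
and join them by bridges of the reference process. The resulting path measure $Q^{s,t}_\Phi$ has endpoint laws $\mu$ and $\nu$, and on $[0,s]$ it is exactly the noising process. We drop the subscript when $\Phi$ is the quadratic cost optimal transport map. The approximation of \cite{Mul26} is $Q^T:=Q^{T/2,T/2}$.

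Theorems 2 and 3 of \cite{Mul26} state that $J(P^T,Q^T)=O(e^{-\lambda_1T})$ if the reference is \eqref{eq:OU} or $M$ is compact, and $d\mu/d\m$, $d\nu/d\m$ are bounded with compact support. Other references on noncompact spaces are left open at the end of \cite[Section 3]{Mul26}. The obstacle is that the proof needs a Lipschitz bound on $\Phi$, which is obtained from log-concavity. We remove this obstacle and prove the following.

\begin{mainresult}[Informal Statement of Theorems \ref{thm:main}, \ref{thm:lower} and \ref{thm:iff}]
Suppose that $\lambda_1>0$ and that $\mu,\nu$ are compactly supported, possibly singular. Let $q$ be the vector of $\nu$-averages of an orthonormal basis of the $\lambda_1$-eigenspace. Then
\[
\lim_{T\to\infty}e^{\lambda_1T}J(P^T,Q^T)=|q|^2.
\]
Moreover, there are $C$ and $s_0$ such that, for $s_0\le s\le T/2$ and \textbf{every} transport map $\Phi$,
\[
J(P^T,Q_\Phi^{s,T-s})\le Ce^{-2\lambda_1(T-s)}.
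\]
Both statements hold for sub-Gaussian marginals under a log-Sobolev inequality and a lower curvature bound. No process that noises on $[0,T/2]$ achieves a smaller constant than $|q|^2$. Without a spectral gap, no exponential rate holds for all compactly supported marginals.
\end{mainresult}

Two further results accompany this one. Theorem \ref{thm:ou} shows that a tail condition is needed even for \eqref{eq:OU}, although one of the two relative entropies is controlled by second moments alone. Theorem \ref{thm:cubic} gives an explicit two step process with error of order $e^{-3\lambda_1T}$, again with the exact constant.

\subsection{Schr\"odinger Bridges and the Design of Diffusion Models}
The leading error of $Q^T$ depends only on the target $\nu$. It arises because the bridge begins to steer towards $\nu$ before time $T/2$, while the noising process does not. For \eqref{eq:OU} the vector $q$ is the mean of $\nu$, so centering the target removes the leading term. Shortening the noising step helps for any reference: a fixed $s$ gives an error $O(e^{-2\lambda_1T})$. Optimality of $\Phi$ matters for the constant, but is not needed for the rate.

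\subsection{Related Works}
The closest work is \cite{Mul26}. Besides the upper bound above, it computes the limit when $M$ is compact and $\mu=\nu$ \cite[Theorem 4]{Mul26}. That formula is a special case of Theorem \ref{thm:main}.

\textbf{Entropic Cost and Interpolation.} Exponential large time estimates for the entropic cost and for the time marginals of $P^T$ were proved under positive Bakry-\'Emery curvature in \cite{Con19,CT21}. The comparison of these marginals with the gradient flow $(\mu_t)$ is due to \cite{CCG23}. For compactly supported marginals we need no curvature bound, and the spectrum need not be discrete. For diffusion approximations at small temperature, see \cite{MP26}.

\textbf{Markovian Fitting.} The process in Theorem \ref{thm:cubic} is one step of the discrete Markovian fitting scheme of \cite{GSKBK24}, a variant of the algorithm of \cite{SDCD23,Pel23}. Convergence rates for the latter in the number of iterations are given in \cite{GCD25}. Our contribution here is the exact large temperature error of a single step.

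\subsection{Outline of Paper}
Section \ref{sec:prelim} fixes the setting. Section \ref{sec:general} states the results for general references, and Section \ref{sec:ou} treats \eqref{eq:OU}. Section \ref{sec:cubic} contains the third order approximation and its proof. The other proofs are in the Appendix.

\subsection{AI Disclosure}
This note, including its proofs, was written by an AI language model.

\section{Preliminaries}\label{sec:prelim}

\subsection{Diffusions on Manifolds}
Throughout, $(M,g)$ is a complete connected smooth Riemannian manifold without boundary, with distance $d$. Fix $o\in M$ and put $V:=1+d(o,\cdot)^2$. Let $U\in C^2(M)$ be such that $\m=e^{-U}\mathrm{vol}$ is a probability measure. The reference process has generator
\[
Lf=\tfrac12\Delta_gf-\tfrac12\langle\nabla U,\nabla f\rangle
\]
and semigroup $(R_t)$. It does not explode, because $M$ is complete and $\m$ is finite. The kernel $r_t(x,y)$ is positive, continuous and symmetric, and solves $\partial_tf=Lf$ in each variable.

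The \textbf{spectral gap} $\lambda_1\ge0$ is the bottom of the spectrum of $-L$ on the space $L^2_0(\m)$ of centered functions. We say that $\m$ satisfies a \textbf{log-Sobolev inequality} if $\int f^2\log f^2\,d\m\le C\int|\nabla f|^2d\m$ for all smooth $f$ with $\int f^2d\m=1$. This implies $\lambda_1>0$.

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}
\item[(A)] $\lambda_1>0$, and $\mu,\nu$ are compactly supported probability measures.
\item[(B)] $\m$ satisfies a log-Sobolev inequality, $\mathrm{Ric}+\mathrm{Hess}\,U\ge\kappa g$ for some $\kappa\in\R$, and $\mu,\nu$ are sub-Gaussian: $\int e^{cV}d(\mu+\nu)<\infty$ for some $c>0$.
\end{enumerate}
\end{assumption}

Case (A) contains both settings of \cite{Mul26}. It also allows $U(x)=\sqrt{1+|x|^2}+\mathrm{const}$ on $\R^d$, for which the log-Sobolev inequality fails. Case (B) allows every $U\in C^2(\R^d)$ whose Hessian is uniformly positive outside a compact set.

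\subsection{Schr\"odinger Bridge}\label{sec:sb}
Let $\pi^T$ minimize $H(\pi|\mu\otimes\nu)-\int\log r_T\,d\pi$ over couplings of $\mu$ and $\nu$, and let $P^T$ be the mixture of reference bridges with endpoints drawn from $\pi^T$. If $H(\mu|\m)$ and $H(\nu|\m)$ are finite, this functional differs from $H(\pi|r_T\,\m\otimes\m)$ by a constant. So $P^T$ is then the usual minimizer of $H(\cdot|R^T)$ \cite{Leo14}.

Suppose that $\mu,\nu$ have finite second moments and that $|\log r_T(x,y)|\le C(V(x)+V(y))$ on their supports. This holds under Assumption \ref{ass} for large $T$, by \eqref{eq:K2} below. For \eqref{eq:OU} the kernel bound holds for all $T>0$. Adding $C(V(x)+V(y))$ makes the cost $-\log r_T$ nonnegative and $\mu\otimes\nu$-integrable. By \cite[Theorem 4.2]{Nut22}, $\pi^T$ then exists, is unique, and has the form
\begin{equation}\label{eq:G}
\pi^T=G_T\,r_T\,\mu\otimes\nu,\qquad G_T(x,y)=u(x)v(y),\qquad \log u\in L^1(\mu),\quad\log v\in L^1(\nu).
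\end{equation}
Hence, for $T=s+t$, the law of $(x_0,x_s,x_T)$ under $P^T$ is
\begin{equation}\label{eq:P}
\mu(dx)\;r_s(x,z)\m(dz)\;G_T(x,y)\,r_t(z,y)\nu(dy).
\end{equation}
Given this triple, $P^T$ and $Q^{s,t}_\Phi$ follow the same two bridges. Their relative entropies are therefore those of \eqref{eq:P} and \eqref{eq:Q}.

\subsection{Optimal Transport}
We write $\Was$ for the quadratic Wasserstein distance. Between two absolutely continuous measures with finite second moments, there is a unique optimal coupling, and it is given by a map \cite[Theorem 10.41]{Vil09}. This applies to $\mu_s$ and $\nu_t$, see Section \ref{sec:notation}. We never use any regularity of the map.

\subsection{Spectral Analysis}
Let $(\psi_i)_{i\in\mathcal I_1}$ be an orthonormal basis of $\ker(L+\lambda_1)$ in $L^2_0(\m)$. The index set may be infinite, and it is empty if $\lambda_1$ is not an eigenvalue. Choose the versions $\psi_i(x)=e^{\lambda_1a}\langle r_a(x,\cdot),\psi_i\rangle_{L^2(\m)}$, where $a>0$. The map $x\mapsto r_a(x,\cdot)\in L^2(\m)$ is continuous because $r_{2a}$ is. By Bessel's inequality, $\psi:=(\psi_i)_i$ is thus a continuous map into $\ell^2(\mathcal I_1)$, with $|\psi(x)|\le e^{\lambda_1a}\norm{r_a(x,\cdot)}_{L^2(\m)}$.

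Under Assumption \ref{ass}, $|\psi|$ is square integrable for $\mu$ and $\nu$, by \eqref{eq:K1} below. We set
\[
p:=\int\psi\,d\mu,\qquad q:=\int\psi\,d\nu,\qquad \Sigma_\mu:=\mathrm{Cov}_\mu(\psi),\qquad\Sigma_\nu:=\mathrm{Cov}_\nu(\psi),
\]
\[
\Psi(z,y):=\langle\psi(z),\psi(y)\rangle,\qquad\Psi_0(z,y):=\langle\psi(z),\psi(y)-q\rangle.
\]
All of these vanish if $\mathcal I_1$ is empty.

On $L_0^2(\m)$ the operators $e^{\lambda_1t}R_t$ are contractions, and they converge strongly to the projection onto $\ker(L+\lambda_1)$. Applying this to the functions $r_a(x,\cdot)-1$ gives
\begin{gather}
|r_{t+2a}(x,y)-1|\le e^{-\lambda_1t}\norm{r_a(x,\cdot)}_{L^2(\m)}\norm{r_a(y,\cdot)}_{L^2(\m)},\label{eq:gap}\\
e^{\lambda_1t}(r_t(\cdot,y)-1)\longrightarrow\Psi(\cdot,y)\quad\text{pointwise and in $L^2(\m)$, for each $y$.}\label{eq:spec}
\end{gather}

\section{Diffusion Approximation: General Reference Process}\label{sec:general}

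\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. There are constants $s_0,C$ and a function $\eta$ vanishing at infinity, depending only on the reference and the marginals, with the following properties. For all $s_0\le s\le t$ and every measurable $\Phi$ with $\Phi_\#\mu_s=\nu_t$,
\begin{equation}\label{eq:main1}
J(P^{s+t},Q_\Phi^{s,t})\le Ce^{-2\lambda_1t}
\end{equation}
and
\begin{equation}\label{eq:main2}
\left|e^{2\lambda_1t}J(P^{s+t},Q_\Phi^{s,t})-|q|^2-\int\big|\Sigma_\nu^{1/2}(\psi-\psi\circ\Phi)\big|^2d\mu_s\right|\le\eta(s).
\end{equation}
For the optimal transport map, the integral tends to $0$ as $s\to\infty$, uniformly in $t\ge s$. In particular, for each $\theta\in(0,1/2]$,
\begin{equation}\label{eq:main3}
\lim_{T\to\infty}e^{2(1-\theta)\lambda_1T}J\big(P^T,Q^{\theta T,(1-\theta)T}\big)=|q|^2.
\end{equation}
\end{theorem}

The proof writes both path measures as densities with respect to a law under which $x_T$ is independent of $x_s$. Under this law the pair $(\Phi(x_s),x_T)$ has distribution $\nu_t\otimes\nu$ for every choice of $\Phi$. This is why regularity of $\Phi$ is not needed. The remaining difficulty is that a spectral gap controls $r_t-1$, whereas the entropies involve $\log r_t$, and $r_t$ can be extremely small far from the marginals. The following estimate handles that region. It does not use the spectral gap, and it is uniform in $z\in M$.

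\begin{proposition}\label{prop:local}
For every compact $K\subset M$ there is $C$ such that, for all $x,y\in K$ and $z\in M$,
\begin{gather}
r_t(x,z)\le C\quad(t\ge1),\qquad\qquad r_t(x,y)\ge1/C\quad(t\ge2),\label{eq:loc1}\\
r_s(x,z)\,\big(\log r_t(y,z)\big)^2\le C\qquad(3\le s\le t).\label{eq:loc2}
\end{gather}
\end{proposition}

Next we show that no other way of continuing after the noising step lowers the constant.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold, and let $s_n\le t_n$ with $s_n\to\infty$. If $Q_n$ is any path measure over $[0,s_n+t_n]$ whose marginal at time $s_n$ is $\mu_{s_n}$, then
\[
\liminf_{n\to\infty}e^{2\lambda_1t_n}J(P^{s_n+t_n},Q_n)\ge|q|^2.
\]
\end{theorem}

Finally, the approximation property characterizes the spectral gap.

\begin{theorem}\label{thm:iff}
For any reference process as in Section \ref{sec:prelim} and any $\lambda>0$, the following are equivalent.
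\begin{enumerate}
\item[(i)] $\lambda_1\ge\lambda$.
\item[(ii)] $J(P^T,Q^T)=O(e^{-\lambda T})$ for every pair of compactly supported marginals.
\item[(iii)] For every $x\in M$, $J(P^T,Q^T)=O(e^{-\lambda T})$ when $\mu=\nu=\delta_x$.
\end{enumerate}
\end{theorem}

\section{Diffusion Approximation: $\R^d$ with Ornstein-Uhlenbeck Reference}\label{sec:ou}
For \eqref{eq:OU} we have $\m=N(0,\mathrm I_d)$, $\lambda_1=1/2$ and $\psi(x)=x$. For all sub-Gaussian $\mu$ and $\nu$, Theorem \ref{thm:main} therefore gives
\begin{equation}\label{eq:oulimit}
\lim_{T\to\infty}e^{T/2}J(P^T,Q^T)=\Big|\int y\,\nu(dy)\Big|^2.
\end{equation}

\textbf{A Gaussian computation.} Put $\eps=e^{-T/4}$. The midpoint of the reference bridge from $x$ to $y$ has law
\begin{equation}\label{eq:mid}
N\Big(\frac{\eps(x+y)}{1+\eps^2},\ \frac{1-\eps^2}{1+\eps^2}\,\mathrm I_d\Big).
\end{equation}
If $\mu=\delta_x$ and $\nu=\delta_y$, the midpoint under $Q^T$ has law $N(\eps x,(1-\eps^2)\mathrm I_d)$. Thus $J(P^T,Q^T)=\eps^2|y|^2+O(\eps^4)$, in agreement with \eqref{eq:oulimit}.

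For heavier tails, the two halves of $J$ behave differently.

\begin{theorem}\label{thm:ou}
Let the reference process be \eqref{eq:OU}.
\begin{enumerate}
\item[(i)] If $\mathsf M:=\max\{d,\int|x|^2d\mu,\int|y|^2d\nu\}$ is finite, then for all $T>0$,
\[
H(Q^T|P^T)\le\frac{3\,\mathsf M\,e^{-T/2}}{1-e^{-T/4}}.
\]
\item[(ii)] Let $d=1$, $\mu=\m$ and $\nu(dy)\propto\exp(-\log^2(1+|y|))\,dy$, so that $\nu$ has finite entropy and finite moments of all orders. Then $H(P^T|Q^T)=+\infty$ for all $T>0$.
\end{enumerate}
\end{theorem}

So the tail condition in (B) cannot be replaced by polynomial moments. We do not know the exact threshold.

\section{A Third Order Approximation}\label{sec:cubic}
When $q\ne0$, Theorem \ref{thm:lower} shows that any process with error $o(e^{-\lambda_1T})$ must depart from pure noising before time $T/2$. One way to do so uses neither a transport map nor the potentials $u,v$. Let $I^T$ be the mixture of reference bridges with independent endpoints of laws $\mu$ and $\nu$. Follow $I^T$ until time $s=T/2$, forget the past, and continue according to $I^T(\cdot|x_s)$. Call the resulting law $\widehat Q^T$. This is the discrete Markovian projection of \cite{GSKBK24} with one intermediate time, and its endpoint laws are $\mu$ and $\nu$. Explicitly, $(x_0,x_s,x_T)$ has density
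\[
\frac{\int i(x,z,y')\nu(dy')\ \int i(x',z,y)\mu(dx')}{\iint i(x',z,y')\,\mu(dx')\nu(dy')},\qquad i(x,z,y):=\frac{r_s(x,z)r_s(z,y)}{r_T(x,y)},
\]
with respect to $\mu\otimes\m\otimes\nu$, and the three points are joined by reference bridges.

\begin{theorem}\label{thm:cubic}
In case (A) of Assumption \ref{ass},
\[
\lim_{T\to\infty}e^{3\lambda_1T}J(P^T,\widehat Q^T)=\Tr(\Sigma_\mu\Sigma_\nu^2)+\Tr(\Sigma_\nu\Sigma_\mu^2).
\]
\end{theorem}

\begin{proof}
We use \eqref{eq:K2} and Propositions \ref{prop:pot} and \ref{prop:lin} from the Appendix. Put $\eps=e^{-\lambda_1s}$ and $(X,Z,Y)=(x_0,x_s,x_T)$. Expectations are under $P^T$, and $O(\cdot)$ denotes an essentially uniform bound. By \eqref{eq:K2} and Proposition \ref{prop:pot}, both $r_T$ and $G_T$ equal $1+O(\eps^2)$ on the supports. By \eqref{eq:loc1} and \eqref{eq:spec}, the density
\begin{equation}\label{eq:triple}
G_T(x,y)\,r_s(x,z)\,r_s(z,y)
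\end{equation}
of $(X,Z,Y)$ with respect to $\mu\otimes\m\otimes\nu$ is uniformly bounded and tends to $1$ in measure.

Let $j:=1/(G_Tr_T)$, so that $dI^T/dP^T=j(X,Y)$. Since $X$ and $Y$ are independent given $Z$,
\[
\frac{d\widehat Q^T}{dP^T}=\frac{j_1j_2}{j_3},\qquad j_1:=\E[j|X,Z],\quad j_2:=\E[j|Z,Y],\quad j_3:=\E[j|Z].
\]
Let $\mathcal Df:=f-\int f\,d\mu-\int f\,d\nu+\iint f\,d\mu\,d\nu$ denote centering in both variables. The operator $\mathcal D$ fixes $1/j-1$, because $\pi^T$ is a coupling, and it annihilates $\log G_T=\log u+\log v$. Apply it to $1/j-1=\log G_T+r_T-1+O(\eps^4)$. This yields
\[
j=1-\eps^2\Gamma_T+O(\eps^4),\qquad\Gamma_T:=\eps^{-2}\mathcal Dr_T.
\]
On the supports, $\Gamma_T$ is uniformly bounded and, by \eqref{eq:spec}, converges pointwise to $\langle\psi(x)-p,\psi(y)-q\rangle$.

Given $(X,Z)=(x,z)$, the law of $Y$ is $(1+O(\eps^2))k_s(z,y)\nu(dy)$. As $\int\Gamma_T(x,y)\nu(dy)=0$,
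\[
j_1(x,z)=1-\eps^2\int\Gamma_T(x,y)\,(k_s(z,y)-1)\,\nu(dy)+O(\eps^4).
\]
By \eqref{eq:triple}, the law of $(X,Z)$ is at most $C\mu\otimes\nu_s$, and $\nu_s\le C\m$. Proposition \ref{prop:lin} and Cauchy-Schwarz therefore allow us to replace $k_s-1$ by $\eps\Psi_0$, and then $\Gamma_T$ by its limit. The same argument applies to $j_2$ with $\mu$ and $\nu$ exchanged. Thus $j_n=1-\eps^3A_n+o(\eps^3)$ in $L^2(P^T)$ for $n=1,2$, where
\[
A_1(x,z):=\langle\psi(x)-p,\Sigma_\nu\psi(z)\rangle,\qquad A_2(z,y):=\langle\psi(y)-q,\Sigma_\mu\psi(z)\rangle.
\]

For fixed $z$, the law of $X$ given $Z=z$ is $(1+O(\eps^2))r_s(x,z)\mu(dx)/\rho_s(z)$, which tends to $\mu$ in total variation. The function $A_1(\cdot,z)$ is bounded on the support of $\mu$ and has $\mu$-mean zero, so $\E[A_1|Z=z]\to0$. By Jensen's inequality, the square of this quantity times the $\m$-density of $Z$ is at most $C\int A_1(x,z)^2\mu(dx)$, which is $\m$-integrable. Dominated convergence gives $j_3=\E[j_1|Z]=1+o(\eps^3)$ in $L^2(P^T)$.

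Each $j_n$ is $1+O(\eps^2)$. Hence $\zeta:=\log(j_1j_2/j_3)$ is $O(\eps^2)$, and $\zeta=-\eps^3(A_1+A_2)+o(\eps^3)$ in $L^2(P^T)$. It follows that
\[
\eps^{-6}J(P^T,\widehat Q^T)=\eps^{-6}\,\E[(e^\zeta-1)\zeta]\longrightarrow\int(A_1+A_2)^2\,d(\mu\otimes\m\otimes\nu).
\]
The cross term vanishes on integrating in $x$. The two squares give the two traces, since the $\psi_i$ are orthonormal.
\end{proof}

\section{Appendix}
Constants $C$ may change from line to line. Unless stated otherwise, they do not depend on $s$, $t$, $T$ or $\Phi$.

\subsection{Notation and Preliminary Results}\label{sec:notation}
For $a>0$ put $\omega(a):=\max(a,1/a)-1$. This function is convex, and
\begin{equation}\label{eq:omega}
\max\big(|a-1|,\,|1/a-1|,\,|\log a|\big)\le\omega(a),\qquad|\log a-(a-1)|\le\omega(a)^2.
\end{equation}

We begin with Proposition \ref{prop:local}. The bound \eqref{eq:loc2} is a weak relative of the same-time comparisons for bounded solutions of the heat equation in \cite{Ham93,SZ06}. We derive it from two classical local facts. Let $K\subset K'$ be the closed balls about $o$ of radii $\varrho>0$ and $\varrho+1$, and let $f\ge0$ solve $\partial_\tau f=Lf$ on $(0,\infty)\times M$. The constants below do not depend on $f$.

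The first fact is the parabolic Harnack inequality \cite{Mos64,AS67}, applied in finitely many charts. It gives $C_H$ and $\ell_0>0$ such that $f(\tau,x)\le C_Hf(\tau+\ell^2,x')$ whenever $\tau\ge1$, $x,x'\in K$ and $d(x,x')\le\ell\le\ell_0$. Any two points of $K$ are joined inside $K$ by a path of length at most $2\varrho$. Iterating along this path $n=\lceil4\varrho^2/\theta+3/\ell_0^2\rceil$ times, with $\ell=\sqrt{\theta/n}$, gives
\begin{equation}\label{eq:harnack}
f(\tau,x)\le e^{C/\theta}f(\tau+\theta,y)\qquad(x,y\in K,\ \tau\ge1,\ 0<\theta\le3).
\end{equation}
The second is the interior Schauder estimate \cite[Chapter 3]{Fri64}, which bounds $|\partial_\tau f|$ on a cylinder by a constant times the supremum of $|f|$ on a larger one. The coefficients of $L$ are $C^1$ and independent of time, so $\partial_\tau f$ is again a solution. Two applications give
\begin{equation}\label{eq:schauder}
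|\partial_\tau^2f(\tau,x)|\le C\sup_{[\tau-1,\tau+1]\times K'}f\qquad(x\in K,\ \tau\ge2).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:local}]
We may take $K$ to be a ball as above. Fix $z$ and let $f(\tau,x)=r_\tau(x,z)$. Integrating \eqref{eq:harnack} with $\theta=1$ over $y\in K$ gives $f(\tau,x)\le C_1:=e^C/\m(K)$ for $\tau\ge1$. Also, for $t\ge2$ and $x,y\in K$,
\[
e^Cr_t(x,y)\ge r_{t-1}(y,y)=\norm{r_{(t-1)/2}(y,\cdot)}^2_{L^2(\m)}\ge1.
\]
This proves \eqref{eq:loc1}.

Now fix $x\in K$ and $s\ge3$, and put $a:=f(s,x)\in(0,C_1]$. The upper bound just proved holds on $K'$ as well, with another constant. So \eqref{eq:schauder} gives
\[
\big|f(s-\theta,x)-a+\theta\,\partial_\tau f(s,x)\big|\le C\theta^2\qquad(0\le\theta\le1).
\]
Take $\theta=\sqrt{a/C_1}$ and use $f\ge0$, as in Glaeser's inequality, to get $\partial_\tau f(s,x)\le C\sqrt a$. Then take $\theta=c\sqrt a$, with a small constant $c$, to get $f(s-\theta,x)\ge a/2$. By \eqref{eq:harnack}, for all $y\in K$ and $t\in[s,s+2]$,
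\begin{equation}\label{eq:lowerloc}
f(t,y)\ge\frac a2\,e^{-C/(c\sqrt a)}\ge e^{-C'/\sqrt a}.
\end{equation}
For $t>s+2$, use $f(t,y)\ge\int_Kr_{t-s}(y,y')f(s,y')\m(dy')$. By \eqref{eq:loc1}, \eqref{eq:lowerloc} and $a\le C_1$, the bound $f(t,y)\ge e^{-C'/\sqrt a}$ persists with a larger $C'$. Hence $-C'/\sqrt a\le\log f(t,y)\le\log C_1$ for all $t\ge s$, which proves \eqref{eq:loc2}.
\end{proof}

In case (B) we use global kernel bounds, obtained by standard arguments from Wang's Harnack inequality.

\begin{proposition}\label{prop:global}
Let the reference be as in (B). For each $\delta>0$ there are $s_0$ and $C$ such that, for all $x,y\in M$ and $t\ge s_0$,
\[
\norm{r_{s_0/2}(x,\cdot)}_{L^2(\m)}\le e^{\delta V(x)},\qquad\omega(r_t(x,y))\le Ce^{-\lambda_1t}e^{\delta(V(x)+V(y))}.
\]
\end{proposition}

\begin{proof}
Norms are taken with respect to $\m$. The curvature bound implies \cite{Wan97}, \cite[Theorem 5.6.1]{BGL14} that, for bounded measurable $f\ge0$,
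\begin{equation}\label{eq:wang}
(R_1f(x))^2\le e^{C_0d(x,y)^2}R_1(f^2)(y).
\end{equation}
The log-Sobolev inequality has two consequences that we need. For each $\alpha\in(1,2)$, some $R_\tau$ is a contraction from $L^\alpha$ to $L^2$ \cite[Theorem 5.2.3]{BGL14}. Also, $e^{cV}\in L^2$ for some $c>0$ \cite[Proposition 5.4.1]{BGL14}.

Integrating \eqref{eq:wang} over $y$ in the unit ball about $o$ gives $\norm{r_1(x,\cdot)}_2\le e^{C_1V(x)}$. Interpolation with $\norm{r_1(x,\cdot)}_1=1$ gives $\norm{r_1(x,\cdot)}_\alpha\le e^{2(1-1/\alpha)C_1V(x)}$. Let $\beta>0$. Taking $\alpha$ close to $1$, we find $\tau_0$ such that
\begin{equation}\label{eq:beta}
\norm{r_\tau(x,\cdot)}_2\le e^{\beta V(x)}\qquad(\tau\ge\tau_0).
\end{equation}
For such $\tau$ we have $e^{cR_\tau V}\le R_\tau e^{cV}\le Ce^{\beta V}$, so $R_\tau V\le C+\beta V/c$.

Next apply \eqref{eq:wang} to $f=\min(n,r_1(x,\cdot)/r_1(y,\cdot))$, for which $R_1(f^2)(y)\le R_1f(x)$. Letting $n\to\infty$ gives $\int r_1(x,\cdot)^2/r_1(y,\cdot)\,d\m\le e^{C_0d(x,y)^2}$. By Jensen and Cauchy-Schwarz,
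\[
1\le\Big(\int r_1(x,\cdot)^{3/2}d\m\Big)^2\le r_2(x,y)\,e^{C_0d(x,y)^2}.
\]
Thus $-\log r_2(x,y)\le2C_0(V(x)+V(y))$. The semigroup property and Jensen's inequality give, for $\tau\ge\tau_0$,
\[
-\log r_{2\tau+2}(x,y)\le2C_0\big(R_\tau V(x)+R_\tau V(y)\big)\le C+\frac{2C_0\beta}{c}\big(V(x)+V(y)\big).
\]
On the other hand, \eqref{eq:gap} and \eqref{eq:beta} give $|r_t(x,y)-1|\le Ce^{-\lambda_1t}e^{\beta(V(x)+V(y))}$ for $t\ge2\tau_0$. Since $\omega(a)=|a-1|\max(1,1/a)$, it suffices to take $\beta=\delta/(1+2C_0/c)$ and $s_0=2\tau_0+2$.
\end{proof}

We can now treat the two cases in common notation.
\begin{itemize}
\item In case (A), let $S$ be a compact set containing both supports, $W:=1$ and $s_0:=3$.
\item In case (B), let $S:=M$ and $W:=e^{\delta V}$, with $\delta>0$ so small that $W^5\in L^1(\m+\mu+\nu)$. Take $s_0$ from Proposition \ref{prop:global}.
\end{itemize}
Propositions \ref{prop:local} and \ref{prop:global}, together with \eqref{eq:gap}, show that for $x,y\in S$, $z\in M$ and $t\ge s_0$,
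\begin{gather}
\norm{r_{s_0/2}(x,\cdot)}_{L^2(\m)}\le CW(x),\label{eq:K1}\\
\omega(r_t(x,y))\le Ce^{-\lambda_1t}W(x)W(y),\label{eq:K2}\\
r_t(z,y)\le CW(z)W(y),\qquad\rho_t(z)+\sigma_t(z)\le CW(z).\label{eq:K3}
\end{gather}
Moreover,
\begin{equation}\label{eq:K4}
e^{\lambda_1t}(r_t-1)\text{ is bounded in }L^2((W\m)\otimes\nu)\text{ for }t\ge s_0,\text{ and converges there to }\Psi.
\end{equation}
This follows from \eqref{eq:spec} by dominated convergence. In case (A), use the $L^2(\m)$ convergence and the bound $e^{\lambda_1t}\norm{r_t(\cdot,y)-1}_{L^2(\m)}\le C$ given by \eqref{eq:K1}. In case (B), use the pointwise convergence and \eqref{eq:K2}.

The same holds with $\mu$ in place of $\nu$, so $\rho_t$ and $\sigma_t$ tend to $1$ in $\m$-measure. We also have $VW\in L^1(\m)$. In case (A) this is because a spectral gap makes Lipschitz functions exponentially integrable \cite[Proposition 4.4.2]{BGL14}. By \eqref{eq:K3}, $\mu_t$ and $\nu_t$ thus have finite second moments, and $\int V(|\rho_t-1|+|\sigma_t-1|)\,d\m\to0$. Hence
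\begin{equation}\label{eq:W2}
\Was(\mu_t,\m)+\Was(\nu_t,\m)\longrightarrow0.
\end{equation}

We next bound the potentials. The use of Jensen's inequality for this purpose is standard, see for instance \cite{MNW19}.

\begin{proposition}\label{prop:pot}
Under Assumption \ref{ass}, for $T\ge s_0$ and $\mu\otimes\nu$-almost every $(x,y)$,
\[
\omega(G_T(x,y))\le Ce^{-\lambda_1T}W(x)W(y).
\]
\end{proposition}

\begin{proof}
The marginal constraints in \eqref{eq:G} read
\begin{equation}\label{eq:system}
\frac1{u(x)}=\int r_T(x,y')v(y')\nu(dy'),\qquad\frac1{v(y)}=\int r_T(x',y)u(x')\mu(dx').
\end{equation}
Two applications of Jensen's inequality give $u(x)\le e^{-\int\log v\,d\nu}\int r_T(x,y')^{-1}\nu(dy')$, and similarly for $v$. Also,
\[
\int\log u\,d\mu+\int\log v\,d\nu=\int\log G_T\,d\pi^T\ge-\log\int G_T^{-1}d\pi^T=-\log\iint r_T\,d\mu\,d\nu.
\]
Combining these bounds with \eqref{eq:K2},
\[
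G_T(x,y)\le\Big(\iint r_T\,d\mu\,d\nu\Big)\int\frac{\nu(dy')}{r_T(x,y')}\int\frac{\mu(dx')}{r_T(x',y)}\le1+Ce^{-\lambda_1T}W(x)W(y).
\]
Multiplying the two equations in \eqref{eq:system} gives
\[
\frac1{G_T(x,y)}=\iint r_T(x,y')\,r_T(x',y)\,G_T(x',y')\,\mu(dx')\nu(dy').
\]
Insert the upper bounds for the three factors. Since $W\ge1$ and $W^2\in L^1(\mu+\nu)$, the right side is also at most $1+Ce^{-\lambda_1T}W(x)W(y)$.
\end{proof}

The last preliminary result linearizes the two kernels and their logarithms.

\begin{proposition}\label{prop:lin}
Under Assumption \ref{ass} there is a bounded function $\eta_1$, vanishing at infinity, such that for $s_0\le s\le t$ and $\eps=e^{-\lambda_1t}$,
\begin{align*}
\norm{r_t-1-\eps\Psi}_{L^2(\mu_s\otimes\nu)}+\norm{\log r_t-\eps\Psi}_{L^2(\mu_s\otimes\nu)}&\le\eps\,\eta_1(t),\\
\norm{k_t-1-\eps\Psi_0}_{L^2(\nu_t\otimes\nu)}+\norm{\log k_t-\eps\Psi_0}_{L^2(\nu_t\otimes\nu)}&\le\eps\,\eta_1(t).
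\end{align*}
\end{proposition}

\begin{proof}
Put $h(z,y):=r_t(z,y)-1$ and $\bar h(z):=\int h(z,y)\nu(dy)=\sigma_t(z)-1$. By \eqref{eq:K3} and \eqref{eq:K4}, we may replace $\eps\Psi$ by $h$ and $\eps\Psi_0$ by $h-\bar h$. This leaves the remainders
\begin{align*}
E_1&:=\log r_t-h,\\
E_2&:=k_t-1-(h-\bar h)=(h-\bar h)(1/\sigma_t-1),\\
E_3&:=\log k_t-(h-\bar h)=E_1-(\log\sigma_t-\bar h).
\end{align*}
We must show that
\[
\mathcal E:=\int\big(\rho_sE_1^2+\sigma_tE_2^2+\sigma_tE_3^2\big)\,d(\m\otimes\nu)
\]
is at most $C\eps^2$, and is $o(\eps^2)$ as $t\to\infty$, uniformly in $s$.

\textbf{Case (B).} By \eqref{eq:K2} and convexity, $\omega(\sigma_t(z))\le C\eps W(z)$. Then \eqref{eq:omega} gives $|E_n|\le C\eps^2W(z)^2W(y)^2$ for $n=1,2,3$. By \eqref{eq:K3} and the integrability of $W^5$, we get $\mathcal E\le C\eps^4$.

\textbf{Case (A).} Let $\xi:=|h|+|\bar h|$. By \eqref{eq:K3}, the functions $\xi$, $r_t$, $\rho_s$ and $\sigma_t$ are uniformly bounded on $M\times S$. On $\{\xi\le1/2\}$ we have $|E_n|\le C\xi^2$ for $n=1,2,3$.

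Consider now $B:=\{\xi>1/2\}$. Integrate \eqref{eq:loc2} in $x$ against $\mu$, and also, with $s=t$, against $\nu$. This gives
\[
\big(\rho_s(z)+\sigma_t(z)\big)\big(\log r_t(z,y)\big)^2\le C\qquad(z\in M,\ y\in S).
\]
The function $\sigma_t(\log\sigma_t)^2$ is bounded too. So the integrand of $\mathcal E$ is at most $C+2r_t^2/\sigma_t$, which is bounded where $\sigma_t(z)\ge1/2$. If $\sigma_t(z)<1/2$, then the whole fiber $\{z\}\times S$ lies in $B$, and
\[
\int\frac{r_t(z,y)^2}{\sigma_t(z)}\,\nu(dy)\le C\int k_t(z,y)\,\nu(dy)=C.
\]
Thus $B$ contributes at most $C(\m\otimes\nu)(B)$. Altogether,
\[
\eps^{-2}\mathcal E\le C\int(\xi/\eps)^2\min(1,\xi^2)\,d(\m\otimes\nu).
\]
The right side does not depend on $s$. By \eqref{eq:K4}, $\xi/\eps$ is bounded and convergent in $L^2(\m\otimes\nu)$, and $\xi\to0$ in measure. The right side is therefore bounded and tends to $0$.
\end{proof}

\subsection{General Reference Proofs}

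\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $T=s+t$ and $\eps=e^{-\lambda_1t}$. Let $(X,Z,Y)$ have law
\[
\mu(dx)\,r_s(x,z)\m(dz)\,\nu(dy),
\]
and let $Z':=\Phi(Z)$. Expectations and norms refer to this law. Then
\[
(X,Y)\sim\mu\otimes\nu,\qquad(Z,Y)\sim\mu_s\otimes\nu,\qquad(Z',Y)\sim\nu_t\otimes\nu.
\]
The laws \eqref{eq:P} and \eqref{eq:Q} have densities $F:=G_T(X,Y)r_t(Z,Y)$ and $F':=k_t(Z',Y)$ with respect to it, so
\begin{equation}\label{eq:J}
J(P^T,Q^{s,t}_\Phi)=\E\big[(F-F')(\log F-\log F')\big].
\end{equation}
By Proposition \ref{prop:pot} and \eqref{eq:K3},
\[
\norm{F-r_t(Z,Y)}_2+\norm{\log F-\log r_t(Z,Y)}_2\le Ce^{-\lambda_1T}\norm{W(X)W(Z)W(Y)^2}_2\le C\eps e^{-\lambda_1s}.
\]
The last step uses the independence of $Y$, Cauchy-Schwarz, and $\E[W(Z)^4]\le C\int W^5d\m$. By Proposition \ref{prop:lin}, both $(F-F')/\eps$ and $(\log F-\log F')/\eps$ are then within $L^2$ distance $C(\eta_1(t)+e^{-\lambda_1s})$ of
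\[
D:=\Psi(Z,Y)-\Psi_0(Z',Y)=\langle\psi(Z),q\rangle+D_0,\qquad D_0:=\Psi_0(Z,Y)-\Psi_0(Z',Y).
\]
The laws of $(Z,Y)$ and $(Z',Y)$ are at most $C(W\m)\otimes\nu$, and $\Psi,\Psi_0$ are square integrable for this measure. Hence $D^2$ and $D_0^2$ are uniformly integrable as $s,t,\Phi$ vary. In particular $\E D^2\le C$, and \eqref{eq:J} gives
\[
\big|\eps^{-2}J(P^T,Q_\Phi^{s,t})-\E D^2\big|\le C\big(\eta_1(t)+e^{-\lambda_1s}\big).
\]
This proves \eqref{eq:main1}.

We have $D_0=\langle\psi(Z)-\psi(Z'),\psi(Y)-q\rangle$, and $\psi(Y)-q$ is centered and independent of $Z$. Therefore
\[
\E D^2=\int\langle\psi,q\rangle^2\rho_s\,d\m+\E D_0^2,\qquad\E D_0^2=\int\big|\Sigma_\nu^{1/2}(\psi-\psi\circ\Phi)\big|^2d\mu_s.
\]
Since $\rho_s\le CW$ and $\rho_s\to1$ in measure, the first integral tends to $\int\langle\psi,q\rangle^2d\m=|q|^2$. This proves \eqref{eq:main2}.

Finally, let $\Phi$ be optimal, and take any sequence with $t\ge s\to\infty$. By \eqref{eq:W2}, the laws of $Z$ are tight and $d(Z,Z')\to0$ in probability. As $\psi$ is continuous, $D_0\to0$ in probability. Uniform integrability gives $\E D_0^2\to0$, and \eqref{eq:main3} follows.
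\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We keep the notation of the last proof and omit $n$. The time $s$ marginal of $P^T$ has density $f(z)=\E[F|Z=z]$ with respect to $\mu_s$. We showed that $\norm{F-1-\eps\Psi(Z,Y)}_2=o(\eps)$, so
\[
\norm{f-1-\eps\langle\psi,q\rangle}_{L^2(\mu_s)}=o(\eps).
\]
Since $\rho_s\to1$ in $\m$-measure, the nonnegative functions $\eps^{-2}\rho_s(f-1)\log f$ converge to $\langle\psi,q\rangle^2$ in $\m$-measure. By the data processing inequality, $J(P^T,Q_n)\ge\int\rho_s(f-1)\log f\,d\m$. Fatou's lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Theorem \ref{thm:main} shows that (i) implies (ii), and (iii) is a special case of (ii). Assume (iii). For $\mu=\nu=\delta_x$ and $T=2n$, the midpoint densities of $P^T$ and $Q^T$ are $r_n(x,\cdot)^2/r_{2n}(x,x)$ and $r_n(x,\cdot)$. By Pinsker's inequality, the measurable function
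\[
N(x):=\sup_{n\in\mathbb N,\,n\ge2}e^{\lambda n}\int\Big|\frac{r_n(x,z)^2}{r_{2n}(x,x)}-r_n(x,z)\Big|\,\m(dz)
\]
is finite everywhere. So the sets $M_l:=\{x:d(o,x)\le l,\ N(x)\le l\}$ increase to $M$.

Let $f$ be bounded, centered and zero outside $M_l$, and let $x\in M_l$. By \eqref{eq:loc1}, the function $f/r_n(x,\cdot)$ is bounded uniformly in $x$ and $n$. Integrating it against the difference of the two midpoint densities gives
\[
\frac{|R_nf(x)|}{r_{2n}(x,x)}\le C_{f,l}\,e^{-\lambda n}.
\]
The denominator is bounded by \eqref{eq:loc1}, so $\langle f,R_nf\rangle_{L^2(\m)}=O(e^{-\lambda n})$. Hence the spectral measure of $f$ for $-L$ gives no mass to $[0,\lambda)$. As $l$ varies, such functions $f$ are dense in $L^2_0(\m)$. Thus $\lambda_1\ge\lambda$.
\end{proof}

\subsection{Euclidean Proofs}

\begin{proof}[Proof of Theorem \ref{thm:ou}]
Put $s=T/2$, $\eps=e^{-T/4}$, $(X,Z,Y)=(x_0,x_s,x_T)$ and $Z'=\Phi(Z)$. Mehler's formula is
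\begin{equation}\label{eq:mehler}
\log r_s(x,y)=-\frac d2\log(1-\eps^2)+\frac{2\eps\langle x,y\rangle-\eps^2(|x|^2+|y|^2)}{2(1-\eps^2)},
\end{equation}
and $r_T$ is obtained by replacing $\eps$ with $\eps^2$. By \eqref{eq:Q} and \eqref{eq:P},
\begin{equation}\label{eq:ratio}
\log\frac{dP^T}{dQ^T}=\log G_T(X,Y)+\log r_s(Z,Y)+\log\frac{\sigma_s(Z')}{r_s(Z',Y)}.
\end{equation}

(i) The term $\log G_T$ has the same mean under every coupling of $\mu$ and $\nu$. Therefore
\[
H(Q^T|P^T)=\E_{Q^T}\Big[\log\frac{r_s(Z',Y)}{r_s(Z,Y)}\Big]-H(\nu_s|\m)-H(\pi^T|\mu\otimes\nu)+\int\log r_T\,d\pi^T.
\]
Under $Q^T$, each of $Z,Z',Y$ has second moment at most $\mathsf M$. Coupling the two noising processes synchronously gives $\E_{Q^T}|Z'-Z|^2\le\eps^2\Was^2(\mu,\nu)\le4\eps^2\mathsf M$. As in \cite[Proposition 9]{Mul26}, Cauchy-Schwarz bounds the first term:
\[
\frac{\eps}{2(1-\eps^2)}\,\E_{Q^T}\big\langle2Y-\eps(Z+Z'),\,Z'-Z\big\rangle\le\frac{2\mathsf M\eps^2}{1-\eps}.
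\]
By Mehler's formula, the last term is at most $(d\eps^4/2+\mathsf M\eps^2)/(1-\eps^4)\le\mathsf M\eps^2/(1-\eps)$. The two middle terms are nonpositive, so (i) follows.

(ii) Here $T$ is fixed and constants may depend on it. By \eqref{eq:mid}, under $P^T$ we have $Z=\frac{\eps}{1+\eps^2}(X+Y)+\mathcal N$ with $\mathcal N$ Gaussian. In particular, the first two terms on the right of \eqref{eq:ratio} are $P^T$-integrable. For the third, \eqref{eq:mehler} gives
\[
\frac{\sigma_s(w)}{r_s(w,y)}=\int\exp\Big(\frac{2\eps w(y'-y)-\eps^2(y'^2-y^2)}{2(1-\eps^2)}\Big)\nu(dy')\ge\exp\big(\eps|w|-C(1+|y|)\big).
\]
To see the inequality, keep only $y'\in[y+1,y+2]$ if $w\ge0$, and only $y'\in[y-2,y-1]$ if $w<0$. It thus suffices to prove that $\E_{P^T}|\Phi(Z)|=\infty$.

The map $\Phi$ is the increasing rearrangement of $\m$ onto $\nu_s$, and it is odd. For large $a$,
\[
\nu_s([a,\infty))\ge\tfrac12\nu([a/\eps,\infty))\ge\exp(-2\log^2a).
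\]
Also $\nu_s([\Phi(z),\infty))=\m([z,\infty))\le e^{-z^2/2}$ for $z\ge0$. Hence $|\Phi(z)|\ge e^{|z|/2}$ for large $|z|$. If $\E_{P^T}|\Phi(Z)|$ were finite, $|Z|$ would have a finite exponential moment. Since $X$ and $\mathcal N$ are Gaussian, H\"older's inequality would then give $\int e^{c|y|}\nu(dy)<\infty$ for some $c>0$. This is false for our choice of $\nu$.
\end{proof}

\end{document}
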